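\documentclass[11pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The limit law of the free energy in the mean-field\\
Ghatak--Sherrington model at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit law of the free energy of the Ghatak--Sherrington model for every
temperature, every crystal field and every nonzero external field. Centered at its limit
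and multiplied by $\sqrt N$, the free energy converges to the maximum of an explicit
Gaussian process indexed by the phases of the model. This law is Gaussian exactly when
there is one phase. For spin one, the central limit theorem holds for all such fields if
and only if $\beta\le3$.
\end{abstract}

\section{Introduction}
Fix an integer $S\ge1$ and let $\Sigma=\{0,\pm1,\dots,\pm S\}$. The Ghatak--Sherrington
(GS) model \cite{GS77} assigns to $\sigma\in\Sigma^N$ the energy
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j
+D\sum_i\sigma_i^2+h\sum_i\sigma_i ,
\]
with independent standard Gaussian couplings $g_{ij}$, inverse temperature $\beta>0$,
crystal field $D$ and external field $h$. We study the fluctuations of $\frac1N\log Z_N$,
where $Z_N=\sum_\sigma\exp H_N(\sigma)$.

Sheng \cite{She24} proved a central limit theorem with explicit centering and variance
for $\beta$ below an unspecified constant $\beta'$, by the stochastic calculus method of
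\cite{CN95,Tin05}. For Ising spins in a field, Chen, Dey and Panchenko \cite{CDP17}
proved a central limit theorem at all temperatures. Dey and Kang \cite{DK26} extended it
to Ising models with a Curie--Weiss term, assuming that the limiting magnetization is
nonzero and unique up to sign. These two theorems are centered at $\E\log Z_N$. In the
GS model several values of the self-overlap can coexist. The limit law then depends on
the mean free energy of each phase to precision $o(\sqrt N)$, and we will see that it is
not Gaussian.

To state the result, put $T=S^2$. For $\lambda\in\R$ and a probability measure $\mu$ on
$[0,T]$, write $\mu(s)=\mu([0,s])$ and let $\Phi=\Phi_{\mu,\lambda}$ solve
\begin{equation}\label{eq:pde}
\partial_s\Phi=-\frac{\beta^2}2\big(\partial_x^2\Phi+\mu(s)(\partial_x\Phi)^2\big),
\qquad
\Phi(T,x)=\log\sum_{\gamma\in\Sigma}e^{\gamma x+(\lambda-\beta^2T/2)\gamma^2}.
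\end{equation}
With $\lambda_v=D+\beta^2v/2$, define
\[
\cP(\mu,\lambda)=\Phi_{\mu,\lambda}(0,h)+\frac{\beta^2}4\int s^2\,d\mu,\qquad
f(\lambda)=\min_\mu\cP(\mu,\lambda),\qquad
V(v)=f(\lambda_v)-\frac{\beta^2v^2}4 .
\]
The free energy converges to $F=\max_vV(v)$ \cite{Pan05,MP20,Che23a}. The set $U$ of
maximizers is a compact subset of $[0,T]$, and we call its points \emph{phases}. Let
$\mu_v$ be the minimizer for $\lambda_v$, let $q_v=\min\supp\mu_v$, and let
$\Phi_v=\Phi_{\mu_v,\lambda_v}$. Denote by $\E_c$ and $\Cov_c$ the expectation and
covariance for a centered Gaussian pair $(\chi,\chi')$ with variances $q_u,q_v$ and
covariance $c$. By Lemma \ref{lem:cov}, the function
\[
K_{uv}(c)=\E_c\big[\partial_x\Phi_u(q_u,h+\beta\chi)\,
\partial_x\Phi_v(q_v,h+\beta\chi')\big],\qquad |c|\le\sqrt{q_uq_v},
\]
has a unique fixed point $q_{uv}$, and $q_{uu}=q_u$. Set
\begin{equation}\label{eq:C}
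\cC(u,v)=\Cov_{q_{uv}}\big(\Phi_u(q_u,h+\beta\chi),\Phi_v(q_v,h+\beta\chi')\big)
-\frac{\beta^2q_{uv}^2}2 .
\end{equation}

\begin{theorem}\label{thm:main}
For all $S\ge1$, $\beta>0$ and $D,h\in\R$, there is a continuous centered Gaussian
process $(G_u)_{u\in U}$ with covariance $\cC$, and
\[
\sqrt N\Big(\frac1N\log Z_N-F\Big)\longrightarrow\max_{u\in U}G_u
\]
in distribution and with all moments. If $h=0$, then $G\equiv0$. If $h\ne0$, then:
\begin{enumerate}
\item[(i)] When $U=\{u\}$, the limit is $\mathcal N(0,\nu^2)$, where, with
$\eta\sim\mathcal N(0,1)$,
\[
\nu^2=\Var\Phi_u(q_u,h+\beta\sqrt{q_u}\,\eta)-\frac{\beta^2q_u^2}2>0 .
\]
\item[(ii)] When $U$ has more than one point, the limit is not Gaussian.
\end{enumerate}
\end{theorem}

The function $F=\max_\lambda[f(\lambda)-(\lambda-D)^2/\beta^2]$ is convex in $D$, with
one-sided derivatives $\min U$ and $\max U$. So for any $\beta$ and $h\ne0$, case (i)
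holds for all but countably many $D$, and case (ii) holds exactly at the first-order
transitions in $D$. If $U=\{p\}$ and $\mu_p=\delta_q$, then
$\Phi_p(q,h+\beta\sqrt q\eta)=\log W$ and $F=\E\log W+\frac{\beta^2}4(q^2-p^2)$, where
\[
W=\sum_{\gamma\in\Sigma}\exp\Big((h+\beta\sqrt q\,\eta)\gamma
+\Big(D+\frac{\beta^2}2(p-q)\Big)\gamma^2\Big).
\]
This is the situation for $\beta S^2<1$, by Lemma \ref{lem:parisi} and the next theorem,
and we recover the limit in \cite{She24}. Our second result finds, for spin one, the
exact range of temperatures at which only case (i) occurs.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(a)] Suppose that $\beta S^2<2\sqrt2$, or that $S=1$ and $\beta\le3$. Then case
(i) holds for all $D\in\R$ and $h\ne0$.
\item[(b)] Suppose that $S=1$ and $\beta>3$. Then for every sufficiently small $h\neq0$
there is a $D$ for which case (ii) holds.
\end{enumerate}
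\end{theorem}

The value $\beta=3$ is that of the zero-field tricritical point predicted in
\cite{GS77}. We do not obtain a rate of convergence, and for $h=0$ we do not identify
the smaller scale on which the free energy fluctuates.

The proof has two parts. The Gaussian approximation follows \cite{CDP17} in combining
Stein's method with disorder chaos, and the fixed point equation for the overlap comes
from \cite{Che13}. We need chaos between different phases, and obtain it by a continuity
argument built on the log-convexity observed by Chatterjee \cite{Cha09}. For the
centering we adapt the method of Aronow and Lopatto \cite{AL26}. They bound the
finite-size correction to $\E\log Z_N$ in the zero-field Ising model by $O(\sqrt N)$,
and by $O(N^{1/3})$ using the structure of its Parisi measure; see \cite{BM26} for an
adaptation to Ising models with fields. We reach $o(\sqrt N)$ without knowing that
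structure, by extrapolating from two fractional moments with the convexity theorem of
W.-K.~Chen \cite{Che23c}.

\section{Set up}
The overlap is $R(\sigma,\tau)=\sigma\cdot\tau/N$, and $R_{1,1}=R(\sigma,\sigma)$.
Constants $C$ depend only on $S,\beta,D,h$. We replace the interaction in $H_N$ by
\[
X(\sigma)=\frac\beta{\sqrt{2N}}\sum_{i,j\le N}g_{ij}\sigma_i\sigma_j,\qquad
\E X(\sigma)X(\tau)=\frac{N\beta^2}2R(\sigma,\tau)^2 .
\]
In law, this adds an independent Gaussian term of variance at most $\beta^2T^2/2$. By the
Jensen and Poincar\'e inequalities, $\log Z_N$ changes by $O(1)$ in $L^2$. The logarithms
of the partition functions below are $C\sqrt N$-Lipschitz in $g$, so they have Gaussian
concentration on the scale $\sqrt N$.

Let $\widetilde Z(\lambda)$ be the partition function of
$X(\sigma)-\frac{N\beta^2}4R_{1,1}^2+\sum_i(\lambda\sigma_i^2+h\sigma_i)$. We use the
Parisi formula in the following form.

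\begin{proposition}[{\cite{MP20,Che23a}; \cite[Theorem 1.1, Proposition 2.3]{Che23b}}]
\label{prop:parisi}
We have $\frac1N\E\log\widetilde Z(\lambda)\to f(\lambda)$. The function $f$ is convex
and differentiable, and $\E\inner{|R_{1,1}-f'(\lambda)|}\to0$ under the corresponding
Gibbs measure.
\end{proposition}

As $V'(v)=\frac{\beta^2}2(f'(\lambda_v)-v)$, every phase satisfies $u=f'(\lambda_u)$.
The Hamiltonian
\[
H^v(\sigma)=H_N(\sigma)-\frac{N\beta^2}4(R_{1,1}-v)^2
\]
has partition function $Z^v=e^{-N\beta^2v^2/4}\widetilde Z(\lambda_v)$, so
$\frac1N\E\log Z^v\to V(v)$, uniformly on $[0,T]$. Write $Z(I)$ and $Z^v(I)$ for $Z_N$
and $Z^v$ restricted to $\{R_{1,1}\in I\}$. The self-overlap takes at most $NT+1$ values,
and $Z(\{v\})\le Z^v$. Hence, for closed $I\subset[0,T]$,
\begin{equation}\label{eq:crude}
\limsup_N\tfrac1N\E\log Z(I)\le\max_IV .
\end{equation}
A \emph{$w$-window} for $u\in U$ is an interval $I\subset[u-2w,u+2w]$ with $u$ in its
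interior. By Proposition \ref{prop:parisi}, $\log Z^u-\log Z^u(I)\to0$ in probability.
This difference has variance $O(N)$, so its mean is $o(\sqrt N)$. Therefore
\begin{equation}\label{eq:window}
\E\log Z(I)\ge\E\log Z^u-o(\sqrt N).
\end{equation}

\paragraph{The Parisi equation.}
We recall the standard calculus for \eqref{eq:pde} \cite{AC15,JT16}. It applies to the
equation $\partial_s\Phi=-\frac c2(\Delta\Phi+\mu(s)|\nabla\Phi|^2)$ with any terminal
condition $\log\sum_{\sigma\in\Omega}\kappa_\sigma e^{\sigma\cdot x}$, where
$\Omega\subset\R^d$ is finite and $\kappa_\sigma>0$. For $d>1$ we only use measures with
finite support, for which $\Phi$ is given by the Cole--Hopf recursion. Spatial
derivatives of positive order are bounded, uniformly in $\mu$, in the weights and in
$c\le\beta^2$. Both $\Phi$ and these derivatives are Lipschitz in $\mu(\cdot)\in L^1$,
with the same uniformity. Let
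\[
dY_s=c\mu(s)M_s\,ds+\sqrt c\,dB_s,\qquad M_s=\nabla\Phi(s,Y_s),\qquad
A_s=\nabla^2\Phi(s,Y_s),
\]
and draw a \emph{terminal spin} $\sigma$ with probability proportional to
$\kappa_\sigma e^{\sigma\cdot Y_T}$. It\^o's formula gives $dM=\sqrt cA\,dB$,
$M_s=\E[\sigma|\mathcal F_s]$, and
\begin{equation}\label{eq:hess}
A_s=\E\Big[A_T+c\int_s^T\mu(r)A_r^2\,dr\Big|\mathcal F_s\Big],\qquad
\mathsf C_s:=\Cov(\sigma|\mathcal F_s)
=\E\Big[A_T+c\int_s^TA_r^2\,dr\Big|\mathcal F_s\Big].
\end{equation}
In particular $\mu(s)\mathsf C_s\preceq A_s\preceq\mathsf C_s$.

For \eqref{eq:pde} we start $Y$ at $h$ and put $\Gamma(s)=\E M_s^2$. Then $A_s>0$ and
$\Gamma'(s)=\beta^2\E A_s^2$. If $\mu'$ is another measure, the difference
$\phi=\Phi_{\mu'}-\Phi_\mu$ solves
\[
\partial_s\phi+\tfrac{\beta^2}2\partial_x^2\phi
+\beta^2\mu\,\partial_x\Phi_\mu\,\partial_x\phi
=-\tfrac{\beta^2}2\big[(\mu'-\mu)(\partial_x\Phi_{\mu'})^2+\mu(\partial_x\phi)^2\big].
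\]
So by the Feynman--Kac formula, uniformly in the terminal weights,
\begin{equation}\label{eq:var}
\cP(\mu',\lambda)-\cP(\mu,\lambda)
=\frac{\beta^2}2\int_0^T(\mu'(s)-\mu(s))(\Gamma(s)-s)\,ds
+O\big(\sup_s|\mu'(s)-\mu(s)|^2\big).
\end{equation}
Finally, $\cP$ is strictly convex in $\mu$. This is the theorem of Auffinger and Chen
\cite{AC15}, whose proof by stochastic control uses only the properties above and the
strict convexity of the terminal condition.

\begin{lemma}\label{lem:parisi}
Let $\mu=\mu_v$ and $q=q_v$.
\begin{enumerate}
\item[(a)] $T\notin\supp\mu$, and $\Gamma(s)=s$, $\Gamma'(s)\le1$ on $\supp\mu$. If
$\beta T<1$, then $\mu=\delta_q$.
\item[(b)] $\cP(m\delta_q+(1-m)\mu,\lambda_v)\le f(\lambda_v)+Cm^2$ for $m\in[0,1]$.
\item[(c)] $q>0$ if and only if $h\ne0$. The maps $v\mapsto\mu_v$ and $v\mapsto q_v$ are
continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:var}, $\mu$ is supported on the minimizers of
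$s\mapsto\int_s^T(\Gamma(r)-r)\,dr$. This gives (b). Since $\Gamma(0)\ge0$,
$\Gamma(T)<T$ and $\Gamma'\le\beta^2T^2$, it also gives (a).

On $[0,q]$ the process $Y$ has no drift. If $q>0$, the Hermite expansion gives
\begin{equation}\label{eq:hermite}
\Gamma(s)=\sum_{n\ge0}b_n(v)^2s^n\quad(0\le s\le q),\qquad
b_n(v)=\frac{\beta^n}{\sqrt{n!}}\,\partial_x^{n+1}\Phi_v(0,h).
\end{equation}
The function $\partial_x\Phi_v(q,\cdot)$ is bounded and strictly increasing, so it is
not affine and $\Gamma$ is strictly convex on $[0,q]$. Thus $\Gamma'(s)<1$ and
$\Gamma(s)>s$ for $s<q$. In all cases, then, $q$ is the smallest fixed point of $\Gamma$.
Since $\Phi_v(0,\cdot)$ is even and strictly convex,
$\Gamma(0)=\partial_x\Phi_v(0,h)^2$ vanishes exactly when $h=0$.

Uniqueness of the minimizer and compactness give the weak continuity of $\mu_v$. If
$v_n\to v$, every limit point of $q_{v_n}$ is at most $q$ and is a fixed point of
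$\Gamma$. Hence it equals $q$.
\end{proof}

When $h=0$ the quantities $q_{uv}$ and $\cC(u,v)$ vanish. Otherwise we have the
following.

\begin{lemma}\label{lem:cov}
Let $h\ne0$ and $\bar q=\sqrt{q_uq_v}$. For $t\in[0,1]$, the equation $r=K_{uv}(tr)$ has
a unique solution $r_t=r_t(u,v)$ in $[-\bar q,\bar q]$. We have
$|K_{uv}(tr)-r|\ge(1-t)|r-r_t|$ whenever $|tr|\le\bar q$, and
\begin{equation}\label{eq:Cint}
r_0(u,v)>0,\qquad r_t(u,v)^2\le r_t(u,u)\,r_t(v,v),\qquad
\cC(u,v)=\frac{\beta^2}2\int_0^1r_t^2\,dt .
\end{equation}
\end{lemma}
\begin{proof}
We have $K_{uv}(c)=\sum_nb_n(u)b_n(v)c^n$. By Cauchy--Schwarz and the preceding proof,
$|K_{uv}|\le\bar q$, and $|K_{uv}'|<1$ on $(-\bar q,\bar q)$. This gives existence,
uniqueness and the lower bound. It also shows that $r_t$ is continuous on $[0,1]$ and
smooth on $[0,1)$. The numbers $b_0(u),b_0(v)$ have the sign of $h$, so $r_0>0$. By
Cauchy--Schwarz again, $r\mapsto K_{uv}(tr)$ preserves the interval
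$\{r^2\le r_t(u,u)r_t(v,v)\}$, which therefore contains $r_t$.

Let $k(c)$ be the covariance in \eqref{eq:C} with $c$ in place of $q_{uv}$. Then $k(0)=0$
and $k'=\beta^2K_{uv}$. So $k(tr_t)-\beta^2tr_t^2/2$ has derivative $\beta^2r_t^2/2$ in
$t$, and we integrate.
\end{proof}

\paragraph{Cascades.}
For $0=m_0<m_1<\dots<m_k<m_{k+1}=1$, let $(\omega_\alpha)_{\alpha\in\mathbb N^k}$ be the
unnormalized Ruelle cascade \cite[Chapter 2]{Pan13}. Attach independent standard Gaussian
vectors to the non-root vertices of the tree, and let $b_\alpha$ be a fixed Lipschitz
function of the vectors on the path to $\alpha$. Then
\begin{equation}\label{eq:rpc}
\sum_\alpha\omega_\alpha e^{b_\alpha}\overset d=e^{\bar b}\,\Xi,\qquad
\Xi=\sum_\alpha\omega_\alpha,
\end{equation}
where $\bar b$ results from applying $b\mapsto m_j^{-1}\log\E_je^{m_jb}$ at the depths
$j=k,\dots,1$. The variable $\Xi$ is positive and $m_1$-stable. We multiply the weights
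by a constant so that $\E\log\Xi=0$. The formula for the moments of a stable law then
gives $\E\Xi^\theta\le2$ for $0\le\theta\le m_1/2$.

To $\mu=\sum_{j=0}^k(m_{j+1}-m_j)\delta_{a_j}$, with $a_0\le\dots\le a_k$, we associate
independent centered Gaussian fields $z(\alpha)$ and $y(\alpha)$ with covariances
$\beta^2a_{\alpha\wedge\alpha'}$ and $\frac{N\beta^2}2a_{\alpha\wedge\alpha'}^2$. Given
the root component $z_0$ of $z$, the recursion in \eqref{eq:rpc} turns
$\log\sum_\gamma e^{\gamma(h+z(\alpha))+(\lambda-\beta^2a_k/2)\gamma^2}$ into
$\Phi_{\mu,\lambda}(a_0,h+z_0)$. Also,
\begin{equation}\label{eq:y}
\E\log\sum_\alpha\omega_\alpha e^{y(\alpha)}
=\frac{N\beta^2}4\Big(a_k^2-\int s^2d\mu\Big).
\end{equation}
We use Guerra's interpolation \cite{Gue03} in the following form. Let $\zeta,\zeta'$ be
centered Gaussian families of bounded variance, independent of summable positive weights
$\kappa$. If $\Delta_{ab}=\E\zeta_a\zeta_b-\E\zeta'_a\zeta'_b\ge0$ for all $a,b$, then
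\begin{equation}\label{eq:comp}
\E\log\sum_a\kappa_ae^{\zeta_a}\le\E\log\sum_a\kappa_ae^{\zeta'_a+\Delta_{aa}/2}.
\end{equation}
Indeed, along $\sqrt t\zeta_a+\sqrt{1-t}\zeta_a'+(1-t)\Delta_{aa}/2$ the derivative is
$-\frac12\E\inner{\Delta_{ab}}$.

\section{Proof of the main theorem}
We will show that the free energies of small windows are nearly Gaussian, with covariance
$N\cC$ and mean $NF$. We start with the covariance.

\subsection{Disorder chaos between phases}
Assume $h\ne0$. Let $g^t=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$.
A subscript $t$ on $X$ or $H^v$ indicates that the disorder is $g^t$.

\begin{lemma}\label{lem:two}
Let $u,v\in U$ and $0<t<1$. For every value $r$ of the overlap with $|r|\le\bar q/t$,
\[
\frac1N\E\log\sum_{R(\sigma,\tau)=r}e^{H^u(\sigma)+H^v_t(\tau)}
\le2F-\frac{(1-t)^2(r-r_t)^2}{2T^2}.
\]
\end{lemma}
\begin{proof}
Approximate $\mu_u,\mu_v$ by measures $\mu,\mu'$ with finite support and smallest atoms
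$q_u,q_v$. Write them with common parameters $m_j$ and atoms $a_j,a_j'$. Take independent
pairs of fields $(z_i,z_i')_{i\le N}$ and an independent field $y$, whose covariances at
$\alpha\wedge\alpha'=j$ are
\[
\beta^2\begin{pmatrix}a_j&tr\\ tr&a_j'\end{pmatrix}
\qquad\text{and}\qquad\frac{N\beta^2}2\big(a_j^2+a_j'^2+2tr^2\big).
\]
They exist because $|tr|\le\bar q$. On triples $(\sigma,\tau,\alpha)$ with
$R(\sigma,\tau)=r$, compare $\zeta=X(\sigma)+X_t(\tau)+y(\alpha)$ with
$\zeta'=\sigma\cdot z(\alpha)+\tau\cdot z'(\alpha)$. The difference of covariances is
\[
\frac{N\beta^2}2\Big[(R(\sigma,\sigma')-a_j)^2+(R(\tau,\tau')-a'_j)^2
+t(R(\sigma,\tau')-r)^2+t(R(\tau,\sigma')-r)^2\Big],
\]
and its last two terms vanish on the diagonal. Apply \eqref{eq:comp} and \eqref{eq:y}.
Then insert the factor $e^{\rho N(R(\sigma,\tau)-r)}$ and drop the constraint. The
quantity in the lemma is at most
\[
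\psi(\rho)-\rho r+\frac{\beta^2}4\Big(\int s^2d\mu+\int s^2d\mu'-u^2-v^2\Big),
\]
where
\[
\psi(\rho)=\E\log\sum_{\alpha,\gamma,\gamma'}\omega_\alpha\,
e^{\gamma(h+z_1(\alpha))+(\lambda_u-\beta^2a_k/2)\gamma^2
+\gamma'(h+z_1'(\alpha))+(\lambda_v-\beta^2a'_k/2)\gamma'^2+\rho\gamma\gamma'} .
\]
Clearly $\psi''\le T^2$. Apart from their root components, $z_1$ and $z_1'$ are
independent. So the recursion and its tilted measures factorize at $\rho=0$, which gives
\[
\psi(0)=\Phi_{\mu,\lambda_u}(0,h)+\Phi_{\mu',\lambda_v}(0,h),\quad
\psi'(0)=\E_{tr}\big[\partial_x\Phi_{\mu,\lambda_u}(q_u,h+\beta\chi)\,
\partial_x\Phi_{\mu',\lambda_v}(q_v,h+\beta\chi')\big].
\]
As $\mu\to\mu_u$ and $\mu'\to\mu_v$, we obtain the bound
$2F+\rho(K_{uv}(tr)-r)+T^2\rho^2/2$. Minimize over $\rho$ and use Lemma \ref{lem:cov}.
\end{proof}

Write $\inner\cdot^{IJ}_t$ for the average over independent $\sigma$ and $\tau$, drawn
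from the Gibbs measures of $Z(I)$ with disorder $g$ and of $Z(J)$ with disorder $g^t$.

\begin{lemma}\label{lem:chaos}
Let $w$ be small enough, and let $I,J$ be $w$-windows for $u,v\in U$. For
$0<t\le1-w^{1/3}$,
\[
\lim_{N\to\infty}
\E\big\langle\mathbf 1\{|R(\sigma,\tau)-r_t(u,v)|>3\beta Tw^{2/3}\}\big\rangle_t^{IJ}=0 .
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=3\beta Tw^{2/3}$. On $\{R_{1,1}\in I\}$ we have
$H_N\le H^u+N\beta^2w^2$, and likewise for $J$. If $|r-r_t|>\varepsilon$, the gain in
Lemma \ref{lem:two} is at least $\frac92\beta^2w^2$. By \eqref{eq:window}, concentration
and a union bound over $r$,
\begin{equation}\label{eq:band}
\E\big\langle\mathbf 1\{|R-r_t|>\varepsilon,\ |R|\le\bar q/t\}\big\rangle_t^{IJ}\to0 .
\end{equation}
It remains to exclude $|R|>\bar q/t$. Expand $R^{2k}$ into monomials, and expand the
Gibbs average of each monomial into Hermite polynomials of the disorder. This shows that
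$\E\inner{R^{2k}}^{IJ}_t=\sum_nt^n\,\mathbf a_n^I\cdot\mathbf a_n^J$ for some vectors
$\mathbf a_n^I,\mathbf a_n^J$ depending on $N$ and $k$. In particular,
$\log\E\inner{R^{2k}}^{II}_t$ is convex in $\log t$. Define
\[
\varrho_I(t)=\sup_k\limsup_N\big(\E\inner{R^{2k}}^{II}_t\big)^{1/2k}\in[0,T].
\]
This is the least $\varrho$ such that, for every $\delta>0$, the probability of
$|R|>\varrho+\delta$ tends to zero. The function $\log\varrho_I$ is also convex in
$\log t$. So on $(0,1)$ the function $\varrho_I$ is either identically zero or positive,
and in both cases it is continuous.

By \eqref{eq:band}, $\varrho_I(t)<q_u/t$ implies $\varrho_I(t)\le q_u+\varepsilon$. Since
$\min_Uq_u>0$, we have $q_u+\varepsilon<q_u/t$ on $(0,1-w^{1/3}]$ when $w$ is small. For
small $t$ we have $\varrho_I(t)\le T<q_u/t$. By continuity, $\varrho_I(t)<q_u/t$ on the
whole interval, and the same holds for $J$ and $v$. Now Cauchy--Schwarz gives, for every
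$k$,
\[
\limsup_N\big(\E\inner{R^{2k}}_t^{IJ}\big)^{1/2k}
\le\sqrt{\varrho_I(t)\varrho_J(t)}<\bar q/t .
\]
Apply Markov's inequality and let $k\to\infty$.
\end{proof}

\subsection{The mean of a window}
For the upper bound, we let all values of the self-overlap share the same root variables.
This avoids a loss of order $\sqrt{N\log N}$ in the union bound.

\begin{lemma}\label{lem:upper}
There is a function $\epsilon(w)$, tending to zero with $w$, such that every $w$-window
satisfies $\limsup_NN^{-1/2}(\E\log Z(I)-NF)\le\epsilon(w)$.
\end{lemma}
\begin{proof}
Let $I$ be a window for $u$, let $v$ run over the values of $R_{1,1}$ in $I$, and put
$m=N^{-1/3}$. Let $\hat\mu_v$ be $m\delta_{q_v}+(1-m)\mu_v$ rounded down to a grid of
mesh $1/N$ starting at $q_v$. By Lemma \ref{lem:parisi}(b),
$\cP(\hat\mu_v,\lambda_v)-\beta^2v^2/4\le F+Cm^2$.

For each $v$ take a cascade for $\hat\mu_v$, with $m_1\ge m$, and fields $z_i^v,y^v$. Let
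their root components be $\beta\sqrt{q_v}\,\eta_i$ and $\beta\sqrt{N/2}\,q_v\eta_0$,
where $\eta_0,\dots,\eta_N$ are independent standard Gaussians. Everything else is
independent across $v$. With $v=R(\sigma,\sigma)$, compare $\zeta=X(\sigma)+y^v(\alpha)$
and $\zeta'=\sigma\cdot z^v(\alpha)$. The difference of covariances is
$\frac{N\beta^2}2(R(\sigma,\sigma')-a)^2$, where $a=a^v_{\alpha\wedge\alpha'}$ if $v=v'$
and $a=\sqrt{q_vq_{v'}}$ otherwise. If $d_v$ is the constant \eqref{eq:y} for $\hat\mu_v$,
Jensen's inequality gives
\[
\E\log Z(I)\le\E\log\sum_vZ(\{v\})\sum_\alpha\omega^v_\alpha e^{y^v(\alpha)-d_v}.
\]
Apply \eqref{eq:comp}. On $\{R_{1,1}=v\}$ the resulting exponent is
\[
\sum_i\Big[\sigma_i(h+z_i^v(\alpha))+\big(\lambda_v-\tfrac{\beta^2}2a_k^v\big)\sigma_i^2\Big]
+\frac{N\beta^2}4\Big(\int s^2d\hat\mu_v-v^2\Big).
\]
For each $v$, sum over all $\sigma$ and use \eqref{eq:rpc} conditionally on the $\eta_i$.
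With $\hat\varphi_v(x)=\Phi_{\hat\mu_v,\lambda_v}(q_v,h+\beta\sqrt{q_v}x)$, we get
\[
\E\log Z(I)\le NF+CNm^2+\E\log\sum_v\Xi_v
+\E\max_v\sum_{i=1}^N\big(\hat\varphi_v(\eta_i)-\E\hat\varphi_v(\eta_i)\big).
\]
Since $\E\Xi_v^{m/2}\le2$, the third term is at most $Cm^{-1}\log N$.

Define $\varphi_v$ in the same way with $\mu_v$, so that
$|\hat\varphi_v'-\varphi_v'|\le Cm$. In the last term we may replace $\hat\varphi_v$ by
$\hat\varphi_v-\varphi_u$ without changing the expectation. Integrate by parts against
the empirical distribution function of the $\eta_i$. The term is then at most
\[
\sqrt N\int_\R\Big(Cm+\sup_{\substack{u,v\in[0,T]\\|u-v|\le2w}}
|\varphi_v'(x)-\varphi_u'(x)|\Big)\sqrt{\mathbb P(\eta\le x)\mathbb P(\eta>x)}\,dx .
\]
The functions $\varphi_v'(x)$ are uniformly bounded, and continuous in $v$ by Lemma
\ref{lem:parisi}(c). Dominated convergence finishes the proof.
\end{proof}

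For the lower bound, fix $\lambda=\lambda_v$ with $v\in[0,T]$; here $h=0$ is allowed. Let
$\Omega_\pi\subset\Sigma^N$ be the set of configurations with empirical distribution
$\pi$, and let $\widetilde Z_\pi$ be $\widetilde Z(\lambda)$ restricted to it. Put
\[
\phi_\pi(m)=\frac1m\log\E\widetilde Z_\pi^{\,m},\qquad
\phi_\pi(0)=\E\log\widetilde Z_\pi .
\]
For $\Lambda\in\R^\Sigma$, define $\cP_\pi(\mu,\Lambda)$ by adding $\Lambda_\gamma$ to
the exponent in \eqref{eq:pde} and subtracting $\Lambda\cdot\pi$ from the resulting
$\cP(\mu,\lambda)$. Steps 1--4 of the next proof adapt the argument of \cite{AL26}, with
permutations of the sites in the role of gauge transformations.

\begin{lemma}\label{lem:frac}
Let $0<m<1$ and $N\ge2$. For every $\Lambda$ and every $\mu$ with $\mu(0)\ge m$,
\begin{equation}\label{eq:fracup}
\phi_\pi(m)\le N\cP_\pi(\mu,\Lambda).
\end{equation}
If all $\pi_\gamma>0$, then for some such $\mu$ and $\Lambda$,
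\begin{equation}\label{eq:fraclow}
\phi_\pi(m)\ge N\cP_\pi(\mu,\Lambda)-C\big(N^{1/3}m^{-1/3}+m^{-1}\log N\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} Let $\mu=m\delta_0+\vartheta$, where $\vartheta$ has finite
support and mass $1-m$. For $t\in[0,1]$ put $c=\beta^2(1-t)$. Let $\Psi$ solve the Parisi
equation on $\R^N$ with coefficient $c$ and terminal condition
$\log\sum_{\sigma\in\Omega_\pi}e^{\mathcal H(\sigma,x)}$, where
\[
\mathcal H(\sigma,x)=\sqrt tX(\sigma)-\frac{tN\beta^2}4R_{1,1}^2+\sigma\cdot x
+\Big(\lambda-\frac{cT}2\Big)|\sigma|^2+h\sum_i\sigma_i .
\]
Set
\[
\cJ(t,\vartheta)=\frac1{Nm}\log\E e^{m\Psi(0,0)}+\frac c4\int s^2d\vartheta ,
\qquad\text{so that}\quad N\cJ(1,\vartheta)=\phi_\pi(m).
\]
Tilt the law of $g$ by $e^{m\Psi(0,0)}$, run $Y$ from $0$, and draw the terminal spin
$\sigma$. In the rest of Steps 1--4, expectations refer to this law, and $\mathcal F_s$
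includes $g$. By the Cole--Hopf recursion, its density relative to the Gaussian law of
$(g,\sqrt cB)$ and counting measure is proportional to
\begin{equation}\label{eq:density}
\exp\Big(\mathcal H(\sigma,Y_T)-\int\Psi(s,Y_s)\,\vartheta(ds)\Big).
\end{equation}
This depends on finitely many standard Gaussian coordinates $\mathbf z$, namely $g$ and
the normalized increments of $Y$ between $0$, the atoms and $T$.

Let $R_s$ be the overlap of two terminal spins that are conditionally independent given
$\mathcal F_s$. The $t$-derivative of the first term of $N\cJ$ is $\E\,\partial_t\mathcal H$,
taken at fixed $\mathbf z$. Integrate by parts using \eqref{eq:density}. The diagonal
term cancels the derivative of the deterministic part of $\mathcal H$. What remains is
$-\frac{N\beta^2}4\int\E(R_s^2-2sR_s)\,\vartheta(ds)$. Thus
\begin{equation}\label{eq:dt}
\partial_t\cJ=-\frac{\beta^2}4\int\E(R_s-s)^2\,\vartheta(ds).
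\end{equation}
On $\Omega_\pi$ we have $\sum_i\Lambda_{\sigma_i}=N\Lambda\cdot\pi$, so dropping the
constraint gives $\cJ(0,\vartheta)\le\cP_\pi(\mu,\Lambda)$. This proves \eqref{eq:fracup}
for measures with finite support, and then for all measures by continuity.

\emph{Step 2: optimality.} Fix $0<t<1$ and put $n=Nc$. Let $\vartheta$ minimize
$\cJ(t,\cdot)$ among the measures of mass $1-m$ on a uniform grid of $[0,T]$ with mesh
$d$. Put $\Gamma_N(s)=\E|M_s|^2/N$. Its derivative $c\,\E\tr A_s^2/N$ is bounded and
Lipschitz, with constants that may depend on $N$ but not on $t$ or $\vartheta$. The first
variation has the same form as in \eqref{eq:var}. So each atom $s$ of $\vartheta$
minimizes $\int_s^T(\Gamma_N(r)-r)\,dr$ over the grid, which gives
\[
\int_s^{s+d}(\Gamma_N(r)-r)\,dr\le0\le\int_{s-d}^s(\Gamma_N(r)-r)\,dr .
\]
At an endpoint, the missing inequality is replaced by $\Gamma_N(0)\ge0$ or
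$\Gamma_N(T)\le T$. By Taylor's formula we can choose $d$, independently of $t$, so that
$|\Gamma_N(s)-s|\le1/N$ and $\Gamma_N'(s)\le2$ at every atom.

For $x\in(m,1)$ let $Q(x)=\min\{s:\mu(s)\ge x\}$. The map $Q$ sends Lebesgue measure to
$\vartheta$, and $\mu(Q(x))\ge x$. Since $\mu(s)\mathsf C_s\preceq A_s$, at $s=Q(x)$ we
have
\begin{equation}\label{eq:trace}
N^{-2}\E\tr(A_s\mathsf C_s)\le\frac2{nx},\qquad
N^{-2}\E\tr\mathsf C_s^2\le\frac2{nx^2}.
\end{equation}

\emph{Step 3: concentration of averages.} With $s=Q(x)$, define
\[
L(x)=\frac1N\Big(\sigma\cdot M_s-\frac12|M_s|^2\Big),\qquad
\ell(x)=\E L(x)=\frac12\Gamma_N(s).
\]
The function $\ell$ is bounded and nondecreasing. For an interval $E\subset(m,1)$, let
$L_E$ be the average of $L$ over $E$. Given $\sigma$, the negative logarithm of the
Lebesgue density of $\mathbf z$ has Hessian
$\mathsf H=\mathrm{Id}+\int\nabla_{\mathbf z}^2\Psi(s,Y_s)\,\vartheta(ds)$. The function
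$(\mathbf z,x')\mapsto\Psi(s,Y_s+x')$ is convex, so for any vector $\mathbf y$,
\[
N^2\big(\mathbf y\cdot\nabla_{\mathbf z}L(x)\big)^2
=\big((\sigma-M_s)\cdot\partial_{\mathbf y}M_s\big)^2
\le\big(\mathbf y^\top\nabla^2_{\mathbf z}\Psi(s,Y_s)\,\mathbf y\big)\,
(\sigma-M_s)^\top A_s(\sigma-M_s).
\]
Taking square roots, integrating over $E$ and using Cauchy--Schwarz, we find
\[
\nabla L_E^\top\mathsf H^{-1}\nabla L_E
\le\frac1{N^2|E|^2}\int_E(\sigma-M_{Q(x)})^\top A_{Q(x)}(\sigma-M_{Q(x)})\,dx .
\]
The Brascamp--Lieb inequality \cite{BL76} bounds $\Var(L_E|\sigma)$ by the conditional
mean of the left side. Permutations of the sites preserve the joint law and $L_E$, and
they act transitively on $\Omega_\pi$. So $\E[L_E|\sigma]$ is constant, and
\eqref{eq:trace} gives
\begin{equation}\label{eq:avg}
\Var L_E\le\frac2{n|E|\inf E}.
\end{equation}

\emph{Step 4: removing the average.} For $x<y$ put $\Delta M=M_{Q(y)}-M_{Q(x)}$. Then
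\[
L(y)-L(x)=e(x,y)+\frac{|\Delta M|^2}{2N}\ge e(x,y),\qquad
e(x,y)=\frac1N(\sigma-M_{Q(y)})\cdot\Delta M .
\]
We have $|\Delta M|^2\le4TN$ and $\E|\Delta M|^2=2N(\ell(y)-\ell(x))$. By \eqref{eq:trace}
and Cauchy--Schwarz,
\[
\E e(x,y)^2=N^{-2}\E\big[\Delta M^\top\mathsf C_{Q(y)}\Delta M\big]
\le\frac{C\sqrt{\ell(y)-\ell(x)}}{y\sqrt n}.
\]
Define
\[
a(x)=\frac1{x-m}+\frac1{1-x}+\sup_{y\ne x}\frac{\ell(y)-\ell(x)}{y-x},\qquad
\varepsilon=\Big(\frac{a(x)}{nx}\Big)^{1/3},\qquad\delta=\frac\varepsilon{a(x)} .
\]
The Hardy--Littlewood maximal inequality gives $|\{a>b\}|\le C/b$ for all $b>0$.

Suppose $\varepsilon\le1/2$. Then $[x-\delta,x+\delta]\subset(m,1)$, $x-\delta\ge x/2$,
and $|\ell-\ell(x)|\le\varepsilon$ on this interval. Bound $L(x)$ above by the average of
$L(y)-e(x,y)$ over $[x,x+\delta]$, and below by the average of $L(y)+e(y,x)$ over
$[x-\delta,x]$. With \eqref{eq:avg}, this yields
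\[
\Var L(x)\le C\Big(\frac1{nx\delta}+\varepsilon^2+\frac{\sqrt\varepsilon}{x\sqrt n}\Big)
\le Cn^{-2/3}\big(a(x)^{2/3}x^{-2/3}+a(x)^{1/6}x^{-7/6}\big).
\]
The final bound also holds for $\varepsilon>1/2$, because $L$ is bounded. By the
rearrangement inequality,
\[
\int_m^1\Var L(x)\,dx\le\frac C{n^{2/3}}\int_0^\infty
\big(y^{-2/3}(m+y)^{-2/3}+y^{-1/6}(m+y)^{-7/6}\big)dy\le\frac C{n^{2/3}m^{1/3}} .
\]
For $s=Q(x)$, the overlap $R_s$ is the sum of the values of $L(x)$ at the two spins
$\sigma,\sigma'$ and of $(\sigma-M_s)\cdot(\sigma'-M_s)/N$. This last term has mean zero
and second moment $N^{-2}\E\tr\mathsf C_s^2$. Hence
\[
\int\E(R_s-s)^2\,\vartheta(ds)
\le C\Big(n^{-2/3}m^{-1/3}+\min\Big\{1,\frac1{nm}\Big\}+\frac1{N^2}\Big).
\]
The function $t\mapsto\min_\vartheta\cJ(t,\vartheta)$ is Lipschitz, and almost everywhere
its derivative is \eqref{eq:dt} evaluated at a minimizer. Integrating over $t$,
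\begin{equation}\label{eq:ends}
\phi_\pi(m)\ge N\min_\vartheta\cJ(0,\vartheta)-C\big(N^{1/3}m^{-1/3}+m^{-1}\log N\big).
\end{equation}

\emph{Step 5: removing the constraint.} Let $\vartheta$ attain this minimum and let
$\mu=m\delta_0+\vartheta$. Let $\Phi$ be the one-dimensional solution with weights
$\Lambda$. Jensen's inequality gives $\Phi(0,h)\ge\Phi(T,h)$, so
\begin{equation}\label{eq:coercive}
\cP_\pi(\mu,\Lambda)\ge\max_\gamma\Lambda_\gamma-\Lambda\cdot\pi-C .
\end{equation}
Adding a constant to $\Lambda$ has no effect, and all $\pi_\gamma>0$. So a minimizing
$\Lambda$ exists. For this $\Lambda$, the one-dimensional terminal spin has law
$\nabla_\Lambda\Phi(0,h)=\pi$. At $t=0$,
\[
\Psi(T,x)=\sum_i\Phi(T,h+x_i)-N\Lambda\cdot\pi+\log p(x),
\]
where $p(x)$ is the probability of $\Omega_\pi$ for independent spins in the fields
$h+x_i$. Follow the Cole--Hopf recursion backwards. The remainder $b$, initially $\log p$,
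is mapped at each step to $\mu(s)^{-1}\log\E^*e^{\mu(s)b}$, where $\E^*$ refers to $N$
independent copies of the one-dimensional diffusion. Replacing $\mu(s)$ by $m$ can only
decrease the result. Therefore
\[
N\cJ(0,\vartheta)\ge N\cP_\pi(\mu,\Lambda)+m^{-1}\log\E^*p^m .
\]
Finally, $\E^*p^m\ge\E^*p=\pi^{\otimes N}(\Omega_\pi)\ge(N+1)^{-|\Sigma|}$, because $\pi$
is the most likely empirical distribution under $\pi^{\otimes N}$. With \eqref{eq:ends},
this proves \eqref{eq:fraclow}.
\end{proof}

\begin{lemma}\label{lem:lower}
For $v\in[0,T]$ we have $\E\log Z^v\ge NV(v)-CN^{3/7}$.
\end{lemma}
\begin{proof}
We may assume that $N$ is large. The function
$\cS(\pi)=\inf_{\mu,\Lambda}\cP_\pi(\mu,\Lambda)$ is concave on the simplex. It is at
most $f(\lambda)$, and it is bounded below by \eqref{eq:coercive}. Letting $m\to0$ in
\eqref{eq:fracup} gives $\phi_\pi(0)\le N\cS(\pi)$. There are only polynomially many
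empirical distributions, so concentration and Proposition \ref{prop:parisi} give
$\sup\cS=f(\lambda)$.

Choose $\pi^*$ with $\cS(\pi^*)\ge f(\lambda)-1/N$. Then choose an empirical distribution
$\pi$ with $N\pi_\gamma\ge\lfloor(N-|\Sigma|)\pi^*_\gamma\rfloor+1$ for all $\gamma$. Its
coordinates are positive and $\pi\ge(1-|\Sigma|/N)\pi^*$. By concavity,
$\cS(\pi)\ge f(\lambda)-C/N$.

Take $m=N^{-2/7}$, and let $\mu=m\delta_0+(1-m)\mu^0$ and $\Lambda$ satisfy
\eqref{eq:fraclow}. Put $\mu^2=2m\delta_0+(1-2m)\mu^0$, so that $\mu$ is the midpoint of
$\mu^0$ and $\mu^2$. The theorem of \cite{Che23c} states that
$m\mapsto m^{-1}\log\E e^{m\psi(g)}$ is convex when $\psi$ is a convex Lipschitz function
of a standard Gaussian vector. It applies to $\log\widetilde Z_\pi$. By Lemma
\ref{lem:frac} and \eqref{eq:var},
\begin{align*}
\phi_\pi(0)\ge2\phi_\pi(m)-\phi_\pi(2m)
&\ge N\big(2\cP_\pi(\mu,\Lambda)-\cP_\pi(\mu^2,\Lambda)\big)-CN^{3/7}\\
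&\ge N\cP_\pi(\mu^0,\Lambda)-CNm^2-CN^{3/7}.
\end{align*}
Since $Nm^2=N^{3/7}$ and $\cP_\pi(\mu^0,\Lambda)\ge\cS(\pi)$, the lemma follows.
\end{proof}

\subsection{Conclusion}
One more lemma is needed for part (ii).

\begin{lemma}\label{lem:distinct}
If $h\neq0$ and $u,v$ are distinct phases, then $\cC(u,u)+\cC(v,v)-2\cC(u,v)>0$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:Cint}, $r_t(u,u)=r_t(v,v)=r_t(u,v)>0$ for small $t$. The three
fixed point equations give $\sum_n(b_n(u)-b_n(v))^2(tr_t)^n=0$, so $b_n(u)=b_n(v)$ for
all $n$. As $q_u,q_v>0$, the functions $\partial_x\Phi_u(0,\cdot)$ and
$\partial_x\Phi_v(0,\cdot)$ are real analytic. Hence they are equal.

We read off two quantities from this function. Put $\bar s_u=\int s\,d\mu_u$. The
terminal spin has second moment $\partial_\lambda\Phi_u(0,h)=f'(\lambda_u)=u$. By
\eqref{eq:hess} and Lemma \ref{lem:parisi}(a),
\[
\partial_x^2\Phi_u(0,h)=u-\Gamma(T)+\int_0^T\mu_u(s)\Gamma'(s)\,ds
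=u-\int\Gamma\,d\mu_u=u-\bar s_u .
\]
Next, start $Y$ at $x$ and let $x\to\infty$. Then $M_s\to S$, so
$Y_T-x\to\beta^2S(T-\bar s_u)+\beta B_T$. The function $e^y(S-\partial_x\Phi_u(T,y))$ is
bounded, and tends to $e^{-(2S-1)(\lambda_u-\beta^2T/2)}$ as $y\to\infty$. Since
$\partial_x\Phi_u(0,x)=\E M_T$, dominated convergence gives
\[
\lim_{x\to\infty}e^x\big(S-\partial_x\Phi_u(0,x)\big)
=c_0\exp\big(\beta^2S\bar s_u-(2S-1)\lambda_u\big),
\]
where $c_0>0$ depends only on $\beta$ and $S$. The first identity forces
$\bar s_u-\bar s_v=u-v$. The second forces $S(\bar s_u-\bar s_v)=(S-\frac12)(u-v)$. Hence
$u=v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h\ne0$. Take $w$-windows $I_1,\dots,I_n$ for phases $u_1,\dots,u_n$, and put
$\xi_j=N^{-1/2}(\log Z(I_j)-\E\log Z(I_j))$. The Gaussian covariance formula gives, for
smooth $\Theta$ with bounded gradient,
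\[
\E[\xi_k\Theta(\xi)]=\sum_j\E[\tau_{jk}\,\partial_j\Theta(\xi)],\qquad
\tau_{jk}=\frac{\beta^2}2\int_0^1\E_{g'}\inner{R^2}_t^{I_jI_k}\,dt .
\]
By Lemma \ref{lem:chaos} and \eqref{eq:Cint},
\begin{equation}\label{eq:stein}
\limsup_N\E\max_{j,k}|\tau_{jk}-\cC(u_j,u_k)|\le Cw^{1/3},
\end{equation}
with $C$ independent of $n$. Since $\E\tau_{jk}=\Cov(\xi_j,\xi_k)$, letting $w\to0$ shows
that $\cC$ is positive semidefinite. Two phases at distance $w$ have a common $w$-window,
so \eqref{eq:stein} also gives $\E(G_u-G_v)^2\le C|u-v|^{1/3}$. Thus $G$ exists and has a
continuous version.

Now let $u_1,\dots,u_n$ be a maximal $w$-separated subset of $U$, so that $n\le C/w$, and
let $I_j=[u_j-2w,u_j+2w]$. These windows cover the $w$-neighborhood of $U$. By
\eqref{eq:crude}, \eqref{eq:window} and concentration, with probability tending to one,
\[
0\le\log Z_N-\max_j\log Z(I_j)\le\log(n+1).
\]
By \eqref{eq:window} and Lemmas \ref{lem:upper} and \ref{lem:lower},
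$|\E\log Z(I_j)-NF|\le(\epsilon(w)+o(1))\sqrt N$. Therefore
\begin{equation}\label{eq:max}
\big|N^{-1/2}(\log Z_N-NF)-\max_j\xi_j\big|\le\epsilon(w)+o_{\mathbb P}(1).
\end{equation}
We compare the maxima by smoothing, as in \cite{Cha05}. Let $\psi$ have bounded first and
second derivatives, and put $\Theta(x)=\psi(\kappa^{-1}\log\sum_je^{\kappa x_j})$ with
$\kappa=w^{-1/6}$. Then
\[
|\Theta(x)-\psi(\max_jx_j)|\le C_\psi\kappa^{-1}\log n,\qquad
\sum_{j,k}|\partial_j\partial_k\Theta|\le C_\psi\kappa .
\]
Differentiate $\E\Theta(\sqrt s\,\xi+\sqrt{1-s}\,(G_{u_j})_j)$ in $s$, with $G$
independent of $\xi$, and use \eqref{eq:stein}. This gives
\[
\limsup_N\big|\E\psi(\max_j\xi_j)-\E\psi(\max_jG_{u_j})\big|
\le C_\psi w^{1/6}\log(C/w).
\]
Let $w\to0$. By \eqref{eq:max} and the continuity of $G$, we obtain convergence in
distribution. Gaussian concentration then gives convergence of all moments.

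Part (i) follows from \eqref{eq:C} and \eqref{eq:Cint}. For (ii), let $u$ maximize
$\Var G_u$ and let $v\ne u$ be another phase. Suppose that $\max G$ is Gaussian. Since
$\max G\ge G_u$, comparing upper tails shows that its variance is at least $\Var G_u$.
Since $\max G\ge\frac12(G_u+G_v)$, comparing lower tails shows that its variance is at
most $\Var\frac12(G_u+G_v)$. By Lemma \ref{lem:distinct} this is less than $\Var G_u$, a
contradiction.

Finally let $h=0$, so that every $q_v=0$, and take $m=N^{-1/3}$. On each $\Omega_\pi$
apply \eqref{eq:fracup} with $v=R_{1,1}$, $\Lambda=0$ and $\mu=m\delta_0+(1-m)\mu_v$. By
Lemma \ref{lem:parisi}(b), $\E Z_N^m\le(N+1)^{|\Sigma|}e^{mN(F+Cm^2)}$. Hence
$\E(\log Z_N-NF)_+\le CN^{1/3}\log N$. Together with Lemma \ref{lem:lower}, this gives
$\E|\log Z_N-NF|\le CN^{3/7}$, so the limit is zero. The moments converge as before.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}
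Phases correspond to the maximizers of $f(\lambda)-(\lambda-D)^2/\beta^2$. Part (a) rests
on the following inequality.

\begin{lemma}\label{lem:six}
Let $S=1$ and $\cA=\frac12(\partial_x^2+\partial_\lambda)$. For any $\mu$ with
$q=\min\supp\mu$, the function $\Theta(x,\lambda)=\Phi_{\mu,\lambda}(q,x)$ satisfies
$\cA^2\Theta\le\frac16-\frac32\big(\partial_x^2\Theta-\frac13\big)^2$.
\end{lemma}
\begin{proof}
Let $\theta(x,\lambda)=\log\sum_{\gamma=0,\pm1}\kappa_\gamma e^{\gamma x+\lambda\gamma^2}$
with positive weights. Put $M=\partial_x\theta$ and $P=\partial_\lambda\theta\le1$. Since
$\gamma^3=\gamma$,
\[
\partial_xM=P-M^2,\qquad\partial_xP=\partial_\lambda M=M(1-P),\qquad
\partial_\lambda P=P(1-P).
\]
Thus $\cA\theta=P-M^2/2$, and
\[
\cA^2\theta=P-\tfrac32P^2-2M^2+4PM^2-\tfrac32M^4
=\tfrac16-\tfrac32\big(P-M^2-\tfrac13\big)^2-M^2(1-P).
\]
If $\mu$ has finite support, \eqref{eq:rpc} represents $\Theta$ as $\E\theta$ with random
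weights, and Jensen's inequality gives the claim. The derivatives of $\Theta$ in
$(x,\lambda)$ are bounded uniformly in $\mu$, so the inequality passes to weak limits.
\end{proof}

Part (b) needs the value of $f$ at zero field on a long enough range.

\begin{lemma}\label{lem:para}
Let $S=1$, $h=0$, $\beta>3$ and $p=2e^\lambda/(1+2e^\lambda)$. If $p\le3/\beta^2$, then
$f(\lambda)=\log(1+2e^\lambda)$.
\end{lemma}
\begin{proof}
We have $\cP(\delta_0,\lambda)=\log(1+2e^\lambda)$. By convexity and \eqref{eq:var}, it is
enough to show that $\Gamma(s)\le s$ for $\mu=\delta_0$. Put $z=\beta^2s>0$,
$Y\sim\mathcal N(0,z)$ and $L=e^{-z/2}\cosh Y$. The diffusion at time $s$ has the law of
$Y$ tilted by $1-p+pL$, so
\[
\Gamma(s)=p^2\,\E\frac{L^2\tanh^2Y}{1-p+pL}.
\]
Let $a=\E L\tanh^2Y$ and $b=\E L^2\tanh^2Y=\sinh z$. Since
$\E[1/\cosh Y]\ge e^{-z/2}$, we have $a\le1-e^{-z}$. Apply Jensen's inequality to the
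concave function $L\mapsto L/(1-p+pL)$ with the weight $L\tanh^2Y/a$. As $1-p\ge2p$, this
gives
\[
\Gamma(s)\le\frac{p^2}{(1-p)/b+p/a}\le\frac p{2/b+1/a}\le\frac{2p\sinh z}{5+e^z}.
\]
All Taylor coefficients of $z(5+e^z)-6\sinh z$ beyond degree six are positive, so
\[
z(5+e^z)-6\sinh z\ge z^2\Big(1-\frac z2+\frac{z^2}{12}\Big)+\frac{z^4}{120}(10-z+z^2)>0 .
\]
Hence $\Gamma(s)\le pz/3\le s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
(a) Suppose that $f(\lambda)-(\lambda-D)^2/\beta^2$ has two maximizers. Then it has a
local minimum at some $\lambda$ strictly between them. So every smooth $k$ with
$k(0)=f(\lambda)$ and $k(\delta)\ge f(\lambda+\delta)$ near zero satisfies
$k''(0)\ge2/\beta^2$.

Let $\mu$ be the minimizer at $\lambda$. The choice $k(\delta)=\cP(\mu,\lambda+\delta)$
has $k''\le S^4/4$, by \eqref{eq:rpc} and because a variable with values in $[0,S^2]$ has
variance at most $S^4/4$. This is a contradiction when $\beta S^2<2\sqrt2$.

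For $S=1$ we move the measure as well. By Lemma \ref{lem:parisi},
$\supp\mu\subset(0,1)$. So for small $|\delta|$ the translate $\mu^\delta$ of $\mu$ by
$\delta/\beta^2$ is admissible. To the right of the support,
$\Phi_{\mu,\lambda}(s,x)=\log\sum_\gamma e^{\gamma x+(\lambda-\beta^2s/2)\gamma^2}$. In
the notation of Lemma \ref{lem:six}, it follows that
$\Phi_{\mu^\delta,\lambda+\delta}(q+\delta/\beta^2,x)=\Theta(x,\lambda+\delta/2)$. Take
\[
k(\delta)=\cP(\mu^\delta,\lambda+\delta)
=\E\,\Theta\Big(h+\sqrt{\beta^2q+\delta}\,\eta,\lambda+\frac\delta2\Big)
+\frac{\beta^2}4\int\Big(s+\frac\delta{\beta^2}\Big)^2d\mu .
\]
Since $\partial_x\Theta$ is bounded, $\partial_x^2\Theta(\cdot,\lambda)$ is not
identically $1/3$. As $q>0$, Lemma \ref{lem:six} gives
\[
k''(0)=\E\,\cA^2\Theta(h+\beta\sqrt q\,\eta,\lambda)+\frac1{2\beta^2}
<\frac16+\frac1{2\beta^2}.
\]
For $\beta\le3$ the right side is at most $2/\beta^2$, again a contradiction.

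(b) Let $h=0$ and take $p$ slightly below $3/\beta^2<1/3$. By Lemma \ref{lem:para},
$f''(\lambda)=p(1-p)>2/\beta^2$. So $f(\lambda)-\lambda^2/\beta^2$ is not concave. Since
$f$ is $1$-Lipschitz in $h$, this remains true for all small $h$.

Fix such an $h\neq0$, and suppose that $f(\lambda)-(\lambda-D)^2/\beta^2$ has a unique
maximizer $\lambda(D)$ for every $D$. Then $\lambda(D)$ is continuous and
$0\le\lambda(D)-D\le\beta^2/2$, so it takes every real value. The graph of
$f(\lambda)-\lambda^2/\beta^2$ then has a supporting line from above at every point. This
makes the function concave, a contradiction.
\end{proof}

\end{document}
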